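# Covert Quantum Learning Against Noisy Storage: Quantum Capacity Is the Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Caro, Karchmer, and Mutreja obtain quantum data covertly from a public oracle when the eavesdropper is unidirectional, or is i.i.d. and ancilla-free. They also show that, in the worst case, this is impossible against general eavesdroppers. We locate the boundary in terms of the eavesdropper's memory.

Our adversaries intercept queries and responses, make no additional oracle calls, and have their quantum memory pass through a channel $\mathcal M$ while the oracle acts. We give a protocol with one batch of parallel public queries and a private classical oracle. For every prior, the probability that such an adversary guesses a secret of min-entropy $\ell$ and escapes detection is at most $2\,\mathrm{Fid}+\eta$. Here $\mathrm{Fid}$ is the best fidelity of $\ell$ EPR pairs generated through $\mathcal M$, and the cost is polynomial in $1/\eta$. Conversely, for suitable priors, every protocol that uses the public oracle admits an attack whose success probability is at least $\mathrm{Fid}$ times the honest acceptance probability. The worst-case threshold is therefore the quantum capacity of the memory. For sequential queries, i.i.d. eavesdropping with arbitrarily many memory cells can be detected if and only if the cells have zero quantum capacity.

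## 1 Introduction

**Motivation.** A learner who queries a remote quantum oracle exposes the query and the response to anyone on the line. Building on classical covert learning [2], Anand, Caro, Karchmer, and Mutreja [1] asked whether such a learner, helped by private classical queries, can meet two goals:

1. **Verifiability:** Accept only correct quantum data.
2. **Covertness:** Keep the unknown function hidden, or notice the attempt to learn it.

They achieve both, and so solve Forrelation [3] and Simon's problem [4] covertly, against two kinds of adversary. The first taps only one direction of the line. The second taps both, but has no quantum memory and acts independently and identically on all queries. They also show that an unrestricted adversary can learn some functions without being noticed, and they pose the bounded- and noisy-storage settings [5, 6] as an open problem. This leads to our question:

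*How good must an eavesdropper's quantum memory be before covert quantum learning becomes impossible?*

We answer it for guarantees that must hold under every prior on the unknown function. The answer comes from an equivalence: a quantum code for the memory gives an undetected attack, and an undetected attack on our protocol gives a quantum code.

### 1.1 Our Contributions

**The model.** For $f:\{0,1\}^n\to\{0,1\}$, the public oracle is $O_f|x\rangle=(-1)^{f(x)}|x\rangle$. The learner also has private classical queries to $f$, and wants copies of the phase state $|\psi_f\rangle=O_f|+\rangle^{\otimes n}$. A *batch* of $T$ public queries is answered by one simultaneous application of $O_f^{\otimes T}$. All systems are finite-dimensional.

**Definition 1** ($\mathcal M$-adversary)**:** Let $\mathcal M:M\to M'$ be a channel. An $\mathcal M$-adversary treats a batch as follows.

1. It applies an arbitrary channel $\mathcal E$ to the whole batch. This produces the $nT$-qubit oracle input $A$, a memory input $M$, and a classical record $C$ of any length.
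2. The oracle acts on $A$, and $\mathcal M$ acts on $M$. We write $B=M'C$.
3. It applies an arbitrary channel $\mathcal D$ to $AB$. This produces the response $P'$ and a register $E$ that it keeps.

The adversary is computationally unbounded and has no other access to $f$. If there are several batches, $E$ is passed without noise to step 1 of the next one.

Trivial $\mathcal M$ describes an adversary without quantum memory. A memory of $k$ noisy cells is $\mathcal M=\mathcal N^{\otimes k}$.

**Definition 2** (Undetected success)**:** A *goal* consists of a prior on $f$ and a payoff $\pi(f,y)\in[0,1]$ for the adversary's guess $y$. Its *baseline* and the adversary's *undetected success* are
$$\beta=\max_y\mathbb E_f[\pi(f,y)],\qquad \mathrm{Win}=\mathbb E\big[\mathbf 1_{\text{learner accepts}}\cdot\pi(f,y)\big].$$

Guessing a secret $s(f)$ of min-entropy $\ell$ has baseline $2^{-\ell}$. Approximate learning and decision problems are also goals.

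We measure the memory by its *entanglement-generation fidelity*. With $|\Phi_K\rangle=K^{-1/2}\sum_{i=1}^K|i,i\rangle$, let
$$\mathrm{Fid}_K(\mathcal M)=\max_{\psi,\mathcal R}\ \langle\Phi_K|(\mathrm{id}\otimes\mathcal R\circ\mathcal M)(\psi)|\Phi_K\rangle ,$$
where $\psi$ is a state on $\mathbb C^K\otimes M$ and $\mathcal R$ is a channel from $M'$ to $\mathbb C^K$. We write $Q(\mathcal M)$ for the quantum capacity.

**Results.** One protocol, which does not depend on the memory or on the goal, gives the following guarantees.

**Theorem 1:** *Let $m\ge1$ and $\eta\in(0,1/2]$. There is a learner that makes one batch of $T=O((m+n)/\eta)$ public queries and $O(T/\eta)$ private queries, runs in time $\mathrm{poly}(n,m,1/\eta)$, and satisfies:*

1. ***Completeness:*** *In an honest run, it accepts and outputs $|\psi_f\rangle^{\otimes m}$ with probability at least $1-4^{-n}$.*
2. ***Soundness:*** *For every $f$, every $j\geq 1$, and every adversary with any memory, the probability that it accepts and at least $j$ outputs fail a projection onto $|\psi_f\rangle$ is at most $\eta^j$.*
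3. ***Covertness:*** *For every $\mathcal M$-adversary, every goal with baseline $\beta$, and every integer $K\ge1$,*
$$\mathrm{Win}\le(1+K\beta)\,\mathrm{Fid}_K(\mathcal M)+\eta. \tag{1}$$

For a secret of min-entropy at least an integer $\ell$, taking $K=2^\ell$ gives $\mathrm{Win}\le2\,\mathrm{Fid}_{2^\ell}(\mathcal M)+\eta$. Apart from the factor 2 and the additive $\eta$, no protocol can guarantee more for all priors.

**Theorem 2:** *Let $1\le\ell\le n$, write $x=(u,z)$ with $u\in\{0,1\}^\ell$, and consider functions*
$$f(u,z)=s\cdot u\oplus f_1(z)\oplus f_2(u,z), \tag{2}$$
*where $f_2$ is publicly known and $s,f_1$ are arbitrary. Take any learner that always makes at least one public query, with any private access to $f$. There is an $\mathcal M$-adversary that touches only one query and, for every such $f$, outputs $s$ with certainty. The learner accepts with probability at least $\mathrm{Fid}_{2^\ell}(\mathcal M)$ times its honest acceptance probability.*

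Every memory has $\mathrm{Fid}_2\ge1/2$. So even without quantum memory, an adversary can learn one bit and halve the acceptance probability at worst. This is why Definition 2 uses the joint event and does not condition on acceptance.

**Corollary 1:** *The upper bounds below hold for the learner of Theorem 1 under every prior. The lower bounds hold for a uniform $s\in\{0,1\}^\ell$ in (2), against every learner as in Theorem 2 that accepts honest runs with probability at least $c$.*

- *(a) **Capacity threshold.** Fix $\mathcal N$ and $r>0$, and let $\mathcal M=\mathcal N^{\otimes k}$ and $\ell=\lceil rk\rceil$. If $r>Q(\mathcal N)$, then $\mathrm{Win}\le2^{-\Omega(k)}+\eta$ whenever $\beta\le2^{-\ell}$. If $r<Q(\mathcal N)$, then $\mathrm{Win}\ge c-o(1)$ is achievable as $k\to\infty$.*
- *(b) **Bounded storage.** With $q$ perfect qubits, $\mathrm{Win}\le2^q\beta+\eta$. For $q\le\ell$, the value $c\,2^q\beta$ is achievable.*
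- *(c) **PPT storage.** If the Choi state of $\mathcal M$ has positive partial transpose (PPT), then $\mathrm{Win}\le\beta+\eta$, whatever the size of $\mathcal M$.*
- *(d) **A single bit.** If $Q(\mathcal N)=0$ and $\beta\le1/2$, then $\mathrm{Win}\le0.97+\eta$ with any number of cells $\mathcal N$. If $Q(\mathcal N)>0$, then enough cells achieve $\mathrm{Win}\geq c-o(1)$.*

Our last theorem treats queries made one at a time. It includes a version of the detection guarantee of [1], with leakage measured by mutual information. Let $\mathsf F$ be a classical register holding $f$.

**Theorem 3:** *Run the learner of Theorem 1 with $T$ sequential queries, where $T$ is at least as large as there, and let it halt at the first failed test. Completeness and soundness are unchanged. In addition:*

- *(a) For every prior and every adaptive $\mathcal M$-adversary, let $\delta$ be the probability that a test fails. Then the adversary's final register and the time of failure, if any, together carry at most $T\,Q(\mathcal M)+3\delta\log(e4^nT/\delta)$ bits of mutual information about $f$.*
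- *(b) Suppose an $\mathcal M$-adversary applies the same pair $(\mathcal E,\mathcal D)$ independently to each query. Suppose that for some prior one query gives $I(\mathsf F;E)\ge Q(\mathcal M)+\iota$, where $0<\iota\le1$. If $T\ge(3n/\iota)\log(e4^n/\iota)$, then for every $f$ the learner accepts with probability at most $2^{-n}$.*
- *(c) Conversely, let $Q(\mathcal N)>0$ and $\varepsilon>0$. Against any learner with at most $T$ sequential queries, some i.i.d. adversary with enough cells $\mathcal N$ learns an unknown parity completely from each query. The acceptance probability remains at least $1-\varepsilon$ times its honest value.*

By (b) and (c), detection of i.i.d. eavesdropping extends to an unlimited supply of cells $\mathcal N$ exactly when $Q(\mathcal N)=0$. Section 6 applies Theorems 1 and 2 to Forrelation and Simon's problem.

**Algorithmic ideas.** The oracle call is itself a noiseless channel on $nT$ qubits, which the adversary may use as it likes. Our learner fills this channel completely with halves of EPR pairs. Returning all the pairs intact while also learning something then requires quantum transmission through $\mathcal M$.

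We make this precise in two steps. First, we write the adversary's success as a test $\Lambda$ whose partial trace is at most $\beta I$. The dimension of the oracle cancels in this step. Second, we turn any such test into an entanglement-generation code, losing only a factor $1+K\beta$.

### 1.2 Related Work

Entangling the queries with a private register and certifying the responses is the approach of [1]. Our test is a random-subspace variant of the shadow overlap test [7], analyzed through its spectral gap as in adversarial state verification [8]. Theorem 2 adapts the impossibility argument of [1, Observation 4] to an imperfect memory.

For two-party cryptography, security against noisy storage has been tied to the classical capacity [9] and then to the quantum capacity [10, 11]. There the adversary must store a state until a classical announcement. Here the secret belongs to a passive oracle, and the adversary has a large noiseless channel alongside its memory. The exponential decay in Corollary 1(a) uses the recent strong converse for quantum capacity [13, 14].

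One-shot distillation bounds such as those of [15, 16] pay an additive slack in the error. We need a multiplicative loss, because we use $K\ge1/\beta$ and small fidelities. Lemma 4 provides this, in the spirit of the constant-factor result for classical coding in [17]. Its analytic ingredient, Lemma 3, is the truncation argument of Haagerup and Musat [18] with the row and column bounds kept separate. Regula and Cheng [19] have also used the method of [18] in one-shot quantum information theory.

### 1.3 Discussion and Outlook

Covertness inherits superactivation from quantum capacity. Smith and Yard [20] found a PPT channel and a zero-capacity erasure channel whose product has positive capacity. By Theorem 3, i.i.d. eavesdropping is detectable with an unlimited supply of either memory, but not with a supply of both.

Three questions remain. First, our optimality statements concern worst-case priors, and particular priors may allow better guarantees. Second, we do not know whether the factor 2 is needed. Third, $\eta$ is only inverse polynomial for an efficient learner. Such losses are inherent in cut-and-choose state verification [21], but we do not prove that they are necessary for covertness.

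## 2 Preliminaries

Logarithms are binary, $h_2$ is the binary entropy, and $\mathsf H$ is the Hadamard transform. For a unit vector $|\phi\rangle$, we write $\phi$ for its projector. Let $|\Phi_f\rangle=(I\otimes O_f)|\Phi_{2^n}\rangle$.

**Fact 1** (Quantum capacity)**:** *For every channel $\mathcal N:M\to M'$,*
$$Q(\mathcal N)=\sup_k\tfrac1k\max_\psi\big[-H(S|M'^k)_{(\mathrm{id}\otimes\mathcal N^{\otimes k})(\psi)}\big],$$
*where $\psi$ ranges over pure states on $SM^k$, and $Q(\mathcal N^{\otimes k})=kQ(\mathcal N)$. The fidelity $\mathrm{Fid}_{2^{\lceil rk\rceil}}(\mathcal N^{\otimes k})$ tends to 1 if $0<r<Q(\mathcal N)$* [12]*, and is $2^{-\Omega(k)}$ if $r>Q(\mathcal N)$* [13, Theorem 5].

Call a state $\rho_{SB}$, with $B=M'C$, *$\mathcal M$-stored* if it has the form
$$\rho_{SB}=\sum_cp_c\,(\mathrm{id}\otimes\mathcal M)(\psi^c_{SM})\otimes|c\rangle\langle c|.$$

**Fact 2:** *Let $\rho_{SB}$ be $\mathcal M$-stored. Then $H(S|B)\ge-Q(\mathcal M)$. Moreover, local operations with classical communication from $S$ to $B$ produce overlap at most $\mathrm{Fid}_K(\mathcal M)$ with $\Phi_K$.*

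*Proof.* For the first claim, decompose each $\psi^c$ into pure states, and use concavity of conditional entropy and Fact 1. For the second, the operation on $S$ can be performed before $\mathcal M$. Conditioning on $c$ and on the message leaves a state and a decoder as in the definition of $\mathrm{Fid}_K$. ∎

**Fact 3** (Fano's inequality)**:** *If a state $\omega_{SS'}$ on $\mathbb C^K\otimes\mathbb C^K$ has overlap $1-\varepsilon$ with a maximally entangled state, then*
$$H(S|S')_\omega\le h_2(\varepsilon)+2\varepsilon\log K-\log K.$$

*Proof.* After a local unitary, the maximally entangled state is $\Phi_K$. Averaging over conjugation by $U\otimes\bar U$ cannot decrease the conditional entropy. The averaged state has maximally mixed marginals and an eigenvalue $1-\varepsilon$. ∎

## 3 Covert Verifiable Quantum Data Against Noisy Storage

### 3.1 Phase State Certification

Set $T=\lceil4(m+6n)/\eta\rceil$ and $\kappa=\min\{n,\lceil\log(2/\eta)\rceil\}$.

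**Algorithm 1.**

1. Prepare $T$ copies of $|\Phi_{2^n}\rangle$. Keep the first halves $R=R_1\cdots R_T$ and send the second halves to the oracle.
2. For each response $P'_t$, apply bitwise CNOTs from $R_t$ to $P'_t$. This maps $|\Phi_f\rangle$ to $|\psi_f\rangle|0^n\rangle$.
3. Independently for each $t$, keep $R_t$ with probability $\eta/2$. Otherwise, run this test:
   - Measure $P'_t$ and require the outcome $0^n$.
   - Draw a uniform $\kappa$-dimensional subspace $V\le\mathbb F_2^n$, and measure which coset $x+V$ the register $R_t$ lies in.
   - Query $f$ privately on that coset. Require that $R_t$ passes the projection onto $2^{-\kappa/2}\sum_{v\in x+V}(-1)^{f(v)}|v\rangle$.
4. Accept if every test passes and at least $m$ registers were kept. Output the first $m$ kept registers.

Each test uses $2^\kappa\le4/\eta$ private queries and time $\mathrm{poly}(n,1/\eta)$. Let $\Pi_f$ be the effect on $R_tP'_t$, before the CNOTs, of the event that slot $t$ is kept or passes its test.

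**Lemma 1:** *The operator $\Pi_f$ fixes $|\Phi_f\rangle$ and has norm at most $\eta$ on its orthogonal complement.*

*Proof.* The uniform superpositions over cosets of $V$ span the same space as the vectors $\mathsf H|u\rangle$ with $u\in V^\perp$. So after the CNOTs, the effect of passing the test is
$$\sum_u\Pr_V[u\in V^\perp]\ O_f\mathsf H|u\rangle\langle u|\mathsf HO_f\otimes|0^n\rangle\langle0^n|.$$
The term $u=0$ is $\psi_f\otimes|0^n\rangle\langle 0^n|$. Every other coefficient equals $(2^{n-\kappa}-1)/(2^n-1)\le\eta/2$. Mixing with the identity, with weight $\eta/2$, gives the claim. ∎

### 3.2 From Attacks to Tests

Fix an $\mathcal M$-adversary and a goal. Let $\mathrm{Win}_0$ be its undetected success when the learner's decision is replaced by the ideal projection $\Phi_f^{\otimes T}$. The real acceptance effect is at most $\Pi_f^{\otimes T}\le\Phi_f^{\otimes T}+\eta I$, by Lemma 1. Hence
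$$\mathrm{Win}\le\mathrm{Win}_0+\eta. \tag{3}$$

**Lemma 2:** *There are an $\mathcal M$-stored state $\rho_{SB}$ and an operator $\Lambda$ on $SB$ such that*
$$0\le\Lambda\le I,\qquad \mathrm{tr}_S\Lambda\le\beta I_B,\qquad \mathrm{Win}_0=\mathrm{tr}[\Lambda\rho].$$

*Proof.* Let $S=RA$, and let $\rho_{RAB}$ be the state after $\mathcal E$ and $\mathcal M$, with the oracle omitted. It is $\mathcal M$-stored and does not depend on $f$.

Combine $\mathcal D$ with the measurement that produces the guess. This gives completely positive maps $\mathcal D_y:AB\to P'$ whose sum preserves trace. With $U_f=O_f^{\otimes T}$ acting on $A$, define
$$\Lambda=\mathbb E_f\sum_y\pi(f,y)\,U_f^\dagger\,(\mathrm{id}_R\otimes\mathcal D_y^\dagger)(\Phi_f^{\otimes T})\,U_f .$$
Then $\mathrm{Win}_0=\mathrm{tr}[\Lambda\rho]$. Also $0\le\Lambda\le I$, because $0\le\pi(f,y)\Phi_f^{\otimes T}\le I$ and $\sum_y\mathcal D_y^\dagger(I)=I$.

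Let $d=2^{nT}$. We have $\mathrm{tr}_R\Phi_f^{\otimes T}=I/d$, and conjugation by $U_f$ does not affect a partial trace over $A$. Therefore
$$\mathrm{tr}_{RA}\Lambda=\sum_y\mathbb E_f[\pi(f,y)]\,G_y,\qquad G_y=\tfrac1d\,\mathrm{tr}_A\,\mathcal D_y^\dagger(I)\ge0 .$$
Since $\dim A=d$, we have $\sum_yG_y=I_B$. Each coefficient is at most $\beta$. ∎

### 3.3 From Tests to Codes

**Lemma 3** (after Haagerup and Musat [18])**:** *Let $(x_j)_{j\in J}$ be finitely many matrices of the same shape, with $\sum_jx_j^\dagger x_j\le aI$ and $\sum_jx_jx_j^\dagger\le bI$, where $a,b\geq 0$ and $a+b>0$. Let $\gamma$ be uniform on $\{\pm1,\pm\mathrm i\}^J$. There are matrices $X_\gamma$ such that $\|X_\gamma\|\le\sqrt{a+b}$ for every $\gamma$, and $\mathbb E[\bar\gamma_jX_\gamma]=x_j$ for every $j$.*

*Proof.* Let $Y=\sum_j\gamma_jx_j$. The moment $\mathbb E[\bar\gamma_i\gamma_j\bar\gamma_k\gamma_l]$ is 1 if $\{i,k\}=\{j,l\}$ as multisets, and 0 otherwise. Thus
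$$\mathbb E(Y^\dagger Y)^2=\Big(\sum_jx_j^\dagger x_j\Big)^2+\sum_{i\ne j}x_i^\dagger x_jx_j^\dagger x_i\le a(a+b)I.$$
In the same way, $\mathbb E(YY^\dagger)^2\le b(a+b)I$.

Put $\tau=\frac12\sqrt{a+b}$. Using a singular value decomposition, write $Y=Y_0+Z$, splitting each singular value $\sigma$ into $\min\{\sigma,\tau\}$ and $(\sigma-\tau)_+$. Then $\|Y_0\|\le\tau$. Since $(\sigma-\tau)_+\le\sigma^2/(4\tau)$,
$$\mathbb EZ^\dagger Z\le\frac{\mathbb E(Y^\dagger Y)^2}{16\tau^2}\le\frac a4I,\qquad \mathbb EZZ^\dagger\le\frac{\mathbb E(YY^\dagger)^2}{16\tau^2}\le\frac b4I.$$

Let $z_j=\mathbb E[\bar\gamma_jZ]$, so that $x_j=\mathbb E[\bar\gamma_jY_0]+z_j$. With $Z'=Z-\sum_j\gamma_jz_j$, expanding $\mathbb EZ'^\dagger Z'\ge0$ and $\mathbb EZ'Z'^\dagger\ge0$ gives
$$\sum_jz_j^\dagger z_j\le\frac a4I,\qquad\sum_jz_jz_j^\dagger\le\frac b4I.$$

Repeat the construction on $(z_j)$, with $(a/4,b/4)$ in place of $(a,b)$, and continue. This yields $Y_1,Y_2,\dots$ with $\|Y_t\|\le2^{-t}\tau$, and the residual coefficients tend to zero. Then $X_\gamma=\sum_{t\ge0}Y_t$ has norm at most $2\tau$ and has the required coefficients. ∎

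**Lemma 4:** *Let $\rho_{SB}$ be a state, and let $0\le\Lambda\le I$ satisfy $\mathrm{tr}_S\Lambda\le\beta I_B$. For every integer $K\ge1$, local operations with classical communication from $S$ to $B$ can produce from $\rho$ a state whose overlap with $\Phi_K$ is at least*
$$\frac{\mathrm{tr}[\Lambda\rho]}{1+K\beta}.$$

*Proof.* Regard $\sqrt\Lambda$ as a map from $SB$ into a separate copy $\mathcal H$ of that space. For an orthonormal basis $\{|j\rangle\}$ of $S$, let $L_j=\sqrt\Lambda\,(|j\rangle\otimes I_B)$. Define
$$x_{ij}=|i\rangle\otimes L_j:\ B\to\mathbb C^K\otimes\mathcal H,\qquad i=1,\dots,K.$$
These operators satisfy
$$\sum_{i,j}x_{ij}^\dagger x_{ij}=K\,\mathrm{tr}_S\Lambda\le K\beta I,\qquad\sum_{i,j}x_{ij}x_{ij}^\dagger=I_K\otimes\Lambda\le I.$$
Take $X_\gamma$ from Lemma 3. Then $V_\gamma=X_\gamma/\sqrt{1+K\beta}$ is a contraction. Also define
$$\Gamma_\gamma=K^{-1/2}\sum_{i,j}\bar\gamma_{ij}|i\rangle\langle j|:\ S\to\mathbb C^K.$$

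Since $\mathbb E\,\Gamma_\gamma^\dagger\Gamma_\gamma=I_S$, the operators $\sqrt{\Pr[\gamma]}\,\Gamma_\gamma$ are the Kraus operators of a measurement. The holder of $S$ performs it and sends $\gamma$. The holder of $B$ applies a channel that has $V_\gamma$ as one Kraus operator, and discards $\mathcal H$.

The other Kraus operators contribute nonnegatively. So the final overlap with $\Phi_K$ is at least $\mathbb E\,\mathrm{tr}[W_\gamma\rho W_\gamma^\dagger]$, where
$$W_\gamma=(\langle\Phi_K|\otimes I_{\mathcal H})(\Gamma_\gamma\otimes V_\gamma).$$
The prescribed coefficients of $X_\gamma$ give
$$\mathbb EW_\gamma=\frac1{K\sqrt{1+K\beta}}\sum_{i,j}\langle j|\otimes L_j=\frac{\sqrt\Lambda}{\sqrt{1+K\beta}}.$$
The function $W\mapsto\mathrm{tr}[W\rho W^\dagger]$ is convex, so Jensen's inequality finishes the proof. ∎

### 3.4 Proof of Theorem 1

*Completeness.* In an honest run every test passes. The number of kept registers is binomial with mean at least $2(m+6n)$. By the Chernoff bound, it is below $m$ with probability at most $e^{-(m+6n)/4}\le4^{-n}$.

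*Soundness.* On each slot, the measurement $\{\Phi_f,I-\Phi_f\}$ commutes with the effect of passing the test. It also commutes with the effect of applying the CNOTs and projecting $R_t$ onto $|\psi_f\rangle$. We may therefore perform it first on all slots without changing the probability in question.

Call a slot bad if it gives the second outcome. Only bad slots can produce outputs that fail the projection. Given any set of at least $j$ bad slots, the acceptance probability is at most $\eta^j$, by Lemma 1.

*Covertness.* Lemma 2, Lemma 4, and Fact 2 give $\mathrm{Win}_0\le(1+K\beta)\,\mathrm{Fid}_K(\mathcal M)$. Now apply (3). ∎

## 4 A Matching Attack and the Capacity Threshold

**Proof of Theorem 2.** Let $\psi_{SM}$ and $\mathcal R$ attain $\mathrm{Fid}_{2^\ell}(\mathcal M)$. The adversary treats the first query $(u,z)$ as follows.

1. It prepares $\psi_{SM}$, performs a Bell measurement on $u$ and $S$, and records the outcome. It places $M$ in its memory.
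2. It prepares a register $u'$ in the state $|+\rangle^{\otimes\ell}$, applies $O_{f_2}$ to $(u',z)$, and forwards $(u',z)$ to the oracle.
3. After the call, it measures $u'$ in the Hadamard basis. Since $O_fO_{f_2}=Z^s\otimes O_{f_1}$, where $Z^s|u\rangle=(-1)^{s\cdot u}|u\rangle$, the outcome is $s$.
4. It applies $\mathcal R$ and the teleportation correction to $M'$, obtaining a new register $u$. It applies $O_{f_2}(Z^s\otimes I)$ to $(u,z)$ and returns both registers.

Standard teleportation through a state $\omega$ implements a Pauli channel $\mathcal P$ whose identity weight is the overlap of $\omega$ with $\Phi_{2^\ell}$ [22]. Here that weight is $\mathrm{Fid}_{2^\ell}(\mathcal M)$. The learner's query undergoes $\mathcal P\otimes\mathrm{id}$ followed by $O_f$. So the learner's run is a mixture in which the honest run has weight $\mathrm{Fid}_{2^\ell}(\mathcal M)$. ∎

**Proof of Corollary 1.**

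(a) Use (1) with $K=2^\ell$, Theorem 2, and Fact 1.

(b) Every state on $\mathbb C^K\otimes M'$ is at most the identity. Hence $\mathrm{Fid}_K\le\mathrm{tr}[\Phi_K(I\otimes\mathcal R(I))]=2^q/K$. Let $K\to\infty$ in (1). For the attack, apply Theorem 2 to the first $q$ bits of $s$, absorbing the others into $f_1$, and guess the remaining bits.

(c) The decoded state $\omega$ has positive partial transpose $\omega^{\Gamma}$. Its overlap with $\Phi_K$ is $\mathrm{tr}[\omega^\Gamma\,\mathrm{SWAP}]/K\le1/K$. Again let $K\to\infty$ in (1).

(d) Suppose $Q(\mathcal N)=0$ and $\mathcal M=\mathcal N^{\otimes k}$. Then $Q(\mathcal M^{\otimes5})=0$. Write $\mathrm{Fid}_4(\mathcal M^{\otimes5})=1-\varepsilon$. Fact 2, data processing, and Fact 3 give $0\le1+4\varepsilon-2$. So this fidelity is at most $3/4$.

Take $\rho$ and $\Lambda$ from Lemma 2, and apply Lemma 4 to $\rho^{\otimes5}$ and $\Lambda^{\otimes5}$ with $K=4$. With Fact 2, this yields
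$$\mathrm{Win}_0^5\le(1+4\cdot2^{-5})\cdot\tfrac34=\tfrac{27}{32}<0.97^5 ,$$
and (3) gives the upper bound.

If $Q(\mathcal N)>0$, then $\mathrm{Fid}_{2^\ell}(\mathcal N^{\otimes k})\to1$ for every fixed $\ell$, by Fact 1 and discarding surplus pairs. Theorem 2 gives the attack. ∎

## 5 Covert Verifiable Learning From Sequential Queries

Define $\xi(x)=x\log(e4^n/x)$, with $\xi(0)=0$. On $[0,1]$ this function is concave and increasing, and $h_2(x)+2nx\le\xi(x)$.

**Lemma 5:** *Suppose an $\mathcal M$-adversary starts with a register $E_0$, correlated arbitrarily with $\mathsf F$. It receives half of a fresh $|\Phi_{2^n}\rangle$ and ends with a register $E_1$. Let $\rho^f_{RAB}$ be the state just after the oracle call, and let $1-\varepsilon_f$ be the overlap of the returned pair with $\Phi_f$. Put $\lambda_f=n+H(R|AB)_{\rho^f}$. Then*
$$I(\mathsf F;E_1)\le I(\mathsf F;E_0)+Q(\mathcal M)+\mathbb E_f\lambda_f,\qquad\lambda_f\le\xi(\varepsilon_f).$$

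*Proof.* By data processing and the chain rule,
$$I(\mathsf F;E_1)\le I(\mathsf F;AB)=I(\mathsf F;B)+H(A|B)-\mathbb E_fH(A|B)_{\rho^f}.$$
The register $B$ is obtained from $E_0$ by a channel independent of $f$, so $I(\mathsf F;B)\le I(\mathsf F;E_0)$. Also $H(A|B)\le n$. Each $\rho^f$ is $\mathcal M$-stored with $S=RA$, so Fact 2 gives
$$-H(A|B)_{\rho^f}=H(R|AB)_{\rho^f}-H(RA|B)_{\rho^f}\le H(R|AB)_{\rho^f}+Q(\mathcal M).$$
This proves the first inequality. The second follows from $H(R|AB)\le H(R|P')$ and Fact 3. ∎

**Proof of Theorem 3.** On runs where no test fails, testing immediately is equivalent to testing at the end. So completeness and soundness follow as in Section 3.4. By Lemma 1, a returned pair with infidelity $\varepsilon$ causes a failure with probability at least $(1-\eta)\varepsilon\ge\varepsilon/2$.

(a) Let $J_t$ indicate that the first failure occurs in round $t$. Let $\delta_t=\Pr[J_t=1]$, so that $\sum_t\delta_t=\delta$. Let $E_t$ be the adversary's register after round $t$, left unchanged once the learner halts. Put $I_t=I(\mathsf F;E_tJ_1\cdots J_t)$, with $I_0=0$.

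Let $a_t$ be the probability of reaching round $t$, and let $\varepsilon_t$ be the mean infidelity in that round given that it is reached. Then $a_t\varepsilon_t\le2\delta_t$. Apply Lemma 5 to the state conditioned on reaching round $t$. Revealing the classical bit $J_t$ then adds at most $h_2(\delta_t)$ to the mutual information. Using concavity of $\xi$,
$$I_t\le I_{t-1}+Q(\mathcal M)+a_t\xi(\varepsilon_t)+h_2(\delta_t).$$
Moreover, $a_t\xi(\varepsilon_t)\le2\xi(a_t\varepsilon_t/2)\le2\xi(\delta_t)$ and $h_2(\delta_t)\le\xi(\delta_t)$. Summing over $t$ and using concavity once more gives $I_T\le TQ(\mathcal M)+3T\xi(\delta/T)$, which is the claim.

(b) Now $E_0$ is trivial, and the states $\rho^f$ differ only by unitaries on $A$. So $\lambda_f$ has the same value for all Boolean functions $f$, including those outside the support of the prior. Lemma 5 therefore gives $\xi(\varepsilon_f)\ge\iota$ for every $f$.

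Let $L=\log(e4^n/\iota)$, so that $L>3$. Then
$$\xi\Big(\frac{\iota}{2L}\Big)=\frac{\iota}{2L}\big(L+\log(2L)\big)<\iota,$$
and hence $\varepsilon_f>\iota/(2L)$. For fixed $f$ the rounds are independent. The acceptance probability is thus at most $\exp(-T\iota/(4L))\le e^{-3n/4}\le2^{-n}$.

(c) Choose $k$ with $\mathrm{Fid}_{2^n}(\mathcal N^{\otimes k})^T\ge1-\varepsilon$. Apply the attack of Theorem 2 to every query, with $\ell=n$ and $f_1=f_2=0$. The learner's run is a mixture in which the honest run has weight at least $1-\varepsilon$. ∎

## 6 Applications: Forrelation and Simon's Problem

In Forrelation, one must decide whether $\mathrm{forr}(f,g)=\langle\psi_g|\mathsf H|\psi_f\rangle$ is at least $3/5$, or at most $1/100$ in absolute value. We treat a parallel pair of queries as one query to $(x,y)\mapsto f(x)\oplus g(y)$.

In Simon's problem, $f:\{0,1\}^n\to\{0,1\}^n$ is either injective or two-to-one with a hidden period. One must report the period, or report that $f$ is injective. Hadamard gates on the output register turn the standard oracle for $f$ into the phase oracle for $(x,v)\mapsto v\cdot f(x)$. These gates can be absorbed into the adversary's channels, so Definition 1 applies.

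**Corollary 2:** *Let $\eta\in(0,1/2]$. Forrelation can be solved with one batch of $O(n/\eta)$ public queries and $O(n/\eta^2)$ private classical queries. Simon's problem can be solved with one batch of $O(n^2/\eta)$ public queries and $O(n^2/\eta^2)$ private classical queries. Both algorithms run in time $\mathrm{poly}(n,1/\eta)$ and satisfy, on promised inputs:*

1. ***Completeness:*** *An honest run accepts with the correct answer with probability at least $1-2^{-n}$.*
2. ***Soundness:*** *Under any adversary, a wrong answer is accepted with probability at most $2^{-n}$.*
3. ***Covertness:*** *Inequality (1) holds for every $\mathcal M$-adversary and every goal.*

*Proof.* The answer can be computed with error at most $2^{-12}$ from $m_0$ perfect phase states. For Forrelation, $m_0=O(1)$ suffices, using swap tests between $\mathsf H|\psi_f\rangle$ and $|\psi_g\rangle$. For Simon's problem, $m_0=O(n)$ suffices [4].

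Run Algorithm 1 to obtain $\nu=4(n+2)$ groups of $m_0$ copies. Solve the problem on each group and output the most frequent answer. Covertness is inherited from Theorem 1.

Let $\sigma$ be the subnormalized output state on acceptance, and let $W$ be the effect that at least half the groups answer wrongly. For $J\subseteq[\nu]$, let $\Delta_J$ project the groups outside $J$ onto their ideal state, and each group in $J$ onto its orthogonal complement. Put $\Delta=\sum_{|J|<\nu/4}\Delta_J$. Soundness in Theorem 1 gives $\mathrm{tr}[(I-\Delta)\sigma]\le2^{-n-2}$.

On the range of $\Delta_J$ with $|J|<\nu/4$, the event $W$ requires more than $\nu/4$ ideal groups to err. These errors are independent, so $\|\Delta_JW\Delta_J\|\le2^\nu2^{-3\nu}$. It follows that
$$\|\Delta W\Delta\|=\|\sqrt W\Delta\sqrt W\|\le\sum_{|J|<\nu/4}\|\Delta_JW\Delta_J\|\le2^{-\nu}.$$
Since $W\le2\Delta W\Delta+2(I-\Delta)$, we obtain $\mathrm{tr}[W\sigma]\le2^{1-\nu}+2^{-n-1}\le2^{-n}$. In an honest run only $J=\emptyset$ occurs, so the total failure probability is at most $4^{-n}+2^{-2\nu}\le2^{-n}$. ∎

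For example, take any prior under which Simon's period has min-entropy $\ell$. An adversary with $q$ qubits of memory finds the period undetected with probability at most $2^{q-\ell}+\eta$.

The attack of Theorem 2 also applies within both promises. For any $s\in\{0,1\}^\ell$, extend a Forrelation instance $(f,g)$ to
$$f'(x,u,v)=f(x)\oplus u\cdot v\oplus s\cdot u,\qquad g'(y,u,v)=g(y)\oplus u\cdot v\oplus s\cdot v .$$
The Hadamard transform maps the phase state of $u\cdot v\oplus s\cdot u$ to that of $u\cdot v\oplus s\cdot v$. Hence $\mathrm{forr}(f',g')=\mathrm{forr}(f,g)$.

Similarly, extend a Simon instance $f$ to $f'(x,w)=(f(x),w\oplus s)$. This preserves the promise, and the associated phase function is $v\cdot f(x)\oplus u\cdot w\oplus s\cdot u$.

After renaming variables, all these phase functions have the form (2). The planted string $s$ is easy to read with private queries, which the adversary lacks. If $s$ is chosen independently of the original instance, the problem remains as hard classically as before. Thus, for both problems, the capacity threshold of Corollary 1(a) cannot be improved for guarantees that cover all priors and all secrets.

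## References

[1] A. Anand, M. C. Caro, A. Karchmer, and S. Mutreja. "Covert Quantum Learning: Privately and Verifiably Learning from Quantum Data". 2025. arXiv:2510.07193.

[2] R. Canetti and A. Karchmer. "Covert Learning: How to Learn with an Untrusted Intermediary". In: *TCC* (2021).

[3] S. Aaronson and A. Ambainis. "Forrelation: A problem that optimally separates quantum from classical computing". In: *STOC* (2015).

[4] D. R. Simon. "On the power of quantum computation". In: *SIAM J. Comput.* 26.5 (1997).

[5] I. B. Damgård, S. Fehr, L. Salvail, and C. Schaffner. "Cryptography in the bounded-quantum-storage model". In: *SIAM J. Comput.* 37.6 (2008).

[6] S. Wehner, C. Schaffner, and B. M. Terhal. "Cryptography from noisy storage". In: *Phys. Rev. Lett.* 100 (2008), 220502.

[7] H.-Y. Huang, J. Preskill, and M. Soleimanifar. "Certifying almost all quantum states with few single-qubit measurements". In: *Nature Physics* (2025).

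[8] H. Zhu and M. Hayashi. "Efficient verification of pure quantum states in the adversarial scenario". In: *Phys. Rev. Lett.* 123 (2019), 260504.

[9] R. König, S. Wehner, and J. Wullschleger. "Unconditional security from noisy quantum storage". In: *IEEE Trans. Inf. Theory* 58.3 (2012).

[10] M. Berta, O. Fawzi, and S. Wehner. "Quantum to Classical Randomness Extractors". arXiv:1111.2026.

[11] F. Dupuis, O. Fawzi, and S. Wehner. "Entanglement sampling and applications". In: *IEEE Trans. Inf. Theory* 61.2 (2015).

[12] I. Devetak. "The private classical capacity and quantum capacity of a quantum channel". In: *IEEE Trans. Inf. Theory* 51.1 (2005).

[13] H.-C. Cheng and M. Tomamichel. "No information transmission through quantum channels above capacity". 2026. arXiv:2609.08998.

[14] S. Beigi and M. Tomamichel. "Strong Converses for Quantum Channel Capacities from Blowing-Up Lemmata". 2026. arXiv:2609.11771.

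[15] F. Buscemi and N. Datta. "Distilling entanglement from arbitrary resources". In: *J. Math. Phys.* 51 (2010), 102201.

[16] M. Can and M. M. Wilde. "One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing". 2026. arXiv:2610.31501.

[17] S. Barman and O. Fawzi. "Algorithmic aspects of optimal channel coding". In: *IEEE Trans. Inf. Theory* 64.2 (2018).

[18] U. Haagerup and M. Musat. "On the best constants in noncommutative Khintchine-type inequalities". In: *J. Funct. Anal.* 250.2 (2007).

[19] B. Regula and H.-C. Cheng. "Sharp one-shot bounds and optimal exponents of universal randomness extraction". 2026. arXiv:2611.33270.

[20] G. Smith and J. Yard. "Quantum communication with zero-capacity channels". In: *Science* 321 (2008).

[21] F. Wiesner, Z. Chaoui, D. Kessler, A. Pappa, and M. Karvonen. "Why cut-and-choose quantum state verification cannot be both efficient and secure". 2025. arXiv:2512.11358.

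[22] G. Bowen and S. Bose. "Teleportation as a depolarizing quantum channel, relative entropy, and classical capacity". In: *Phys. Rev. Lett.* 87 (2001), 267901.
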